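# The Complexity of Ferromagnetic Potts with Weak Local Fields on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Jerrum showed that, for $q\ge3$, approximating the partition function of the ferromagnetic $q$-state Potts model with local fields is as hard as approximating #SAT. Their reduction chooses the graph and simulates strong fields. We show that neither is necessary. Fix a uniform edge weight $\lambda$ above the critical value $1+\sqrt q$, and let $0<a<1$. The problem remains equivalent to #SAT on the $L\times L$ grid with fields of strength at most $L^{-a}$. Even approximation within a factor $\exp(L^b)$ is NP-hard for every $b<2-a$, although ignoring the fields loses only a factor $\exp(L^{2-a})$. The thresholds for $\lambda$ and $a$ are sharp unless NP = RP. There is a fully polynomial randomised approximation scheme if $\lambda>1+\sqrt q$ and $a>1$, and also if $\lambda<1+\sqrt q$ and the fields are weaker than a constant depending on $q$ and $\lambda$. For $q\ge4$, the critical point itself is hard for fields of any fixed positive strength.

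## 1 Introduction

### 1.1 The Potts model with local fields

We consider ferromagnetic Potts systems given by a graph $G=(V,E)$, an edge weight $\lambda>1$, and a weight $\mu_{v,c}>0$ for each vertex $v$ and colour $c\in\{1,\dots,q\}$. The partition function is
$$Z(G,\lambda,\mu)=\sum_{\sigma:V\to\{1,\dots,q\}}\lambda^{\mathrm{mono}(\sigma)}\prod_{v\in V}\mu_{v,\sigma(v)},$$
where $\mathrm{mono}(\sigma)$ counts monochromatic edges. The *strength* of the fields is $\max_{v,c,c'}\ln(\mu_{v,c}/\mu_{v,c'})$.

Goldberg and Jerrum [14] proved that approximation with local fields is equivalent to #BIS (counting independent sets in bipartite graphs) when $q=2$, and to #SAT when $q\ge3$. For $q\ge3$ they encode a multiterminal cut problem in the graph. They then use very large weights, or high-degree gadgets that simulate them, to make the ground states dominate. Without fields, the model is known to be #BIS-hard [12, 15], but it is not known to be NP-hard to approximate.

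We ask how much of the #SAT-hardness survives when the graph is a lattice, the temperature is fixed and the fields are weak. Let $G_L$ be the subgraph of $\mathbb Z^2$ induced by $\{1,\dots,L\}^2$. The zero-field model on $\mathbb Z^2$ has its phase transition at $\lambda=1+\sqrt q$ [5]. It can be sampled on $G_L$ in polynomial time on both sides of that point [7, 23]. We show that vanishingly weak fields turn the phase transition into a boundary between tractability and NP-hardness.

Computational transitions such as that of Sly [21] occur at the critical point of a tree, and their proofs use random graphs as gadgets. NP-hardness on planar graphs is known for antiferromagnetic two-spin systems [16, 18], but those reductions also choose the graph. Here the whole instance must be written into the fields, at temperatures arbitrarily close to the critical one.

### 1.2 The complexity of approximate counting

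We use the terminology of [10]. An *FPRAS* approximates a function within a factor $e^{\pm\delta}$, with probability at least $3/4$, in time polynomial in $1/\delta$ and the input size. We write $f\equiv_{\rm AP}g$ if there are approximation-preserving reductions in both directions. NP-hardness refers to polynomial-time Turing reductions. In the following problem, $s$ is a constant or a function of $L$.

*Name.* Grid Potts$(q,\lambda,s)$.

*Instance.* The grid $G_L$, with vertex weights $\mu_{v,c}$ of strength at most $s$.

*Output.* $Z(G_L,\lambda,\mu)$.

**Theorem 1** *Suppose $q\ge3$, $\lambda>1+\sqrt q$ and $0<a<1$. Then* Grid Potts$(q,\lambda,L^{-a})\equiv_{\rm AP}$ #SAT. *For every $b<2-a$, it is NP-hard to approximate the output within a factor $\exp(L^b)$.*

For $q\ge4$, fields of constant strength carry the hardness past the critical point.

**Theorem 2** *Suppose $q\ge4$, $s>0$ is constant, and*
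$$\lambda>1+\frac{3+(q-3)e^{-s}}{\sqrt{3+(q-3)e^{-2s}}}.\tag{1}$$
*Then* Grid Potts$(q,\lambda,s)\equiv_{\rm AP}$ #SAT. *For every $b<2$, it is NP-hard to approximate the output within a factor $\exp(L^b)$.*

By Cauchy–Schwarz, the right side of (1) is strictly less than $1+\sqrt q$. The next theorem limits any further improvement.

**Theorem 3** *Suppose $q\ge3$.*

*(i) If $1<\lambda<1+\sqrt q$, then* Grid Potts$(q,\lambda,s)$ *has an FPRAS for some constant $s=s(q,\lambda)>0$.*

*(ii) If $\lambda>1+\sqrt q$ and $a>1$, then* Grid Potts$(q,\lambda,L^{-a})$ *has an FPRAS.*

**Corollary 4** *Suppose* NP $\ne$ RP, *$q\ge3$, $\lambda>1$ and $(q,\lambda)\ne(3,1+\sqrt3)$. Then* Grid Potts$(q,\lambda,s)$ *has an FPRAS for some constant $s>0$ if and only if $\lambda<1+\sqrt q$.*

The exponent $2-a$ in Theorem 1 is also optimal unless NP = RP. After normalisation the fields change $Z$ by a factor of at most $\exp(L^{2-a})$, and Theorem 3(ii) covers the zero-field case. We do not settle the case $a=1$, or the critical point for $q=3$.

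The picture behind Theorem 1 is familiar in statistical physics. Fields of order $1/L$ compete with surface tension [20], and on a large scale the Potts model minimises the surface energy of a partition into phases [8]. Abrahamsen, Giannopoulos, Löffler and Rote [1] proved that a Euclidean problem of this kind, finding shortest fences between objects of three colours, is NP-hard. Our task is to obtain estimates with inverse-polynomial relative error, for polynomially many interfaces, on a grid of polynomial size. We use a geometry in which a family of disjoint thin strips certifies the optimum, so that only the surface tension along an axis matters.

Theorem 3(i) is a routine consequence of known mixing results [3, 5, 19]. We prove it for completeness, and because part (ii) uses the proof.

### 1.3 Specifying the input parameters

The parameters $q,\lambda,a,b$ and $s$ are fixed, and the vertex weights are rational. We take $\lambda$ to be a real algebraic number, so that the critical point is included. Rounding $\lambda$ to polynomially many digits has a negligible effect on $Z$ [14, Observation 4].

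### 1.4 Outline of the paper

Section 2 introduces an NP-hard problem about arrays of cells. Section 3 gives estimates for the random-cluster representation. Section 4 combines these to prove Theorems 1 and 2. Section 5 proves Theorem 3.

## 2 Reduction from Planar Independent Set to Layout Cost

A *typed graph* is a graph $H$, possibly empty, with a proper colouring $t:V(H)\to\{1,2,3\}$. Vertex $i$ has the *list* $\{1,2,3\}\setminus\{t(i)\}$. Let $\mathrm{opt}(H)$ be the least number of bichromatic edges in a colouring of $H$ from these lists.

A *layout* $\mathcal A$ of $H$ is a square array of cells, each carrying a list, with the following structure. Two cells are adjacent if they share a side.

- Each vertex $i$ has a *room*, which is a non-empty rectangle of cells with at least $\deg(i)$ rows.
- Each edge $ij$ has a *corridor*, which is a run of cells in one column joining the top of one of the two rooms to the bottom of the other. Rooms and corridors are pairwise disjoint. Corridors at the same room use different columns.
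- Each corridor is cut into two pieces. The *territory* of $i$ consists of its room and the pieces attached to it. Different territories are adjacent only at these cuts.
- Cells in the territory of $i$ carry the list of $i$. All other cells carry one-element lists, and those adjacent to the territory of $i$ carry $\{t(i)\}$. Cells on the border of the array carry $\{1\}$.

A *wall* is a side shared by two cells with disjoint lists. Define
$$\mathrm{cost}(\mathcal A)=(\text{number of walls})+\mathrm{opt}(H).$$
An optimal colouring of $H$ gives a colouring of the cells from their lists with exactly $\mathrm{cost}(\mathcal A)$ bichromatic sides. In particular, an $N\times N$ layout has cost at most $2N^2$.

*Name.* Layout Cost.

*Instance.* A layout $\mathcal A$ of a typed graph.

*Output.* $\mathrm{cost}(\mathcal A)$.

**Lemma 5** Layout Cost *is NP-hard.*

*Proof.* Computing the independence number $\alpha(\Gamma)$ of a planar graph $\Gamma$ is NP-hard [13]. As in Barahona's reduction for spin glasses [4], we express it as a quadratic optimisation problem.

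Read colours and types modulo 3. Put $y_i=1$ if vertex $i$ takes colour $t(i)+1$, and $y_i=0$ if it takes $t(i)+2$. If $t(j)=t(i)+1$, then the indicator that $ij$ is monochromatic is $(1-y_i)y_j$.

Construct $H$ as follows. Give each vertex $i$ of $\Gamma$ type 3 and attach a leaf of type 2. The best colour for this leaf yields $y_i$ monochromatic edges. Replace each edge $ij$ of $\Gamma$ by a path from $i$ to $j$ with types $3,1,2,3$, and attach a leaf of type 1 to $j$. The best colours for these three new vertices yield
$$\max\{1,\,1-y_i+y_j\}+(1-y_j)=2-y_iy_j$$
monochromatic edges. The maximum of $\sum_iy_i-\sum_{ij\in E(\Gamma)}y_iy_j$ is $\alpha(\Gamma)$, and $H$ has $|V(\Gamma)|+4|E(\Gamma)|$ edges. Hence
$$\mathrm{opt}(H)=|V(\Gamma)|+2|E(\Gamma)|-\alpha(\Gamma).$$

Since $H$ is planar, we can compute in polynomial time a visibility representation with polynomially bounded integer coordinates [22]. In it, the vertices are disjoint horizontal segments. Each edge is a vertical segment joining the segments of its ends and meeting no other horizontal segment.

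Magnify the drawing, lengthen the horizontal segments slightly, and slide the vertical ones to distinct abscissae. Magnify again by a polynomial factor and thicken the segments into well-separated rooms and corridors. Cut each corridor in the middle. Each remaining cell is adjacent to at most one territory, so the required lists can be assigned. Give every other cell the list $\{1\}$. The cost of this layout determines $\alpha(\Gamma)$. □

## 3 The random-cluster representation

Fix a rational $u\in(0,1]$. The *base system* on $G_L$ has vertex weight 1 for colours $1,2,3$ and weight $u$ for the other colours. Theorems 1 and 3 use only $u=1$, which is the zero-field model. Put
$$\gamma=\lambda-1,\qquad w(k)=3+(q-3)u^k,\qquad q_u=w(1)^2/w(2)\ge1 .$$
Throughout Sections 3 and 4 we assume
$$\gamma>\sqrt{q_u}.\tag{2}$$

The partition function of the base system is
$$Z_0=\sum_{\omega\subseteq E(G_L)}\gamma^{|\omega|}\prod_Cw(|C|),$$
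where $C$ ranges over the components, or *clusters*, of $(V(G_L),\omega)$. Let $\psi$ be the corresponding distribution on $\omega$. To sample $\sigma$ from the base system, draw $\omega$ from $\psi$ and colour the clusters independently. A cluster $C$ takes each of the colours $1,2,3$ with probability $1/w(|C|)$, and each other colour with probability $u^{|C|}/w(|C|)$. Expectations refer to this joint distribution.

Edges in $\omega$ are *open*, and all other edges of $\mathbb Z^2$ are *closed*. A *dual path* is a path in $(\mathbb Z+\frac12)^2$ that crosses only closed edges. Distances are in the maximum norm. Let $B_k(x)$ be the set of edges whose midpoints lie within distance $k$ of $x$.

We use two standard facts about strictly positive measures on edge sets [17, Chapter 2]. Consider the odds that an edge is open, given all the other edges.

- *FKG inequality.* If these odds increase with the configuration, then decreasing events are positively correlated.
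- *Holley's inequality.* If the odds under one measure at $\omega$ never exceed the odds under another at any $\omega'\supseteq\omega$, then the second measure stochastically dominates the first.

Under $\psi$, the odds are $\gamma$ if the ends of the edge are already connected. If the ends lie in distinct clusters of sizes $k$ and $l$, the odds are
$$\gamma\,\frac{w(k+l)}{w(k)w(l)}.\tag{3}$$
Since $w$ is log-convex, (3) is non-decreasing in $k$ and $l$. It lies between $\gamma/q_u$ and $\gamma$. So the odds increase with $\omega$, a property due to Biskup, Borgs, Chayes and Kotecký [6].

**Lemma 6** *There is $\eta>0$ such that the following holds for every dual vertex $x$ and positive integer $k$ with $B_k(x)\subseteq E(G_L)$. Given any configuration outside $B_k(x)$, the probability of a dual path from $x$ to distance $k$ is at most $e^{-\eta k}$.*

*Proof.* By Holley's inequality, the conditional measure dominates the free random-cluster measure on $B_k(x)$ with edge weight $\gamma$ and cluster weight $q_u$. The planar dual of that measure is the wired measure on a box of radius $k$, with edge weight $q_u/\gamma<\sqrt{q_u}$.

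For real cluster weight $Q\ge1$, the critical edge weight is $\sqrt Q$ [5]. Below it, the wired probability that the centre of a box is joined to its boundary is at most $e^{-\eta k}$, for some $\eta>0$ [9, Theorem 1.2]. □

From now on $m$ is a sufficiently large even integer, and $L\le m^K$ for a constant $K$. Implied constants may depend on $q,\lambda,u$ and $K$.

For a box of edges $B$, let $\psi_B^0$ and $\psi_B^1$ be the measures on $B$ obtained when all other edges of $\mathbb Z^2$ are closed or open, respectively. In $\psi_B^1$, only finite clusters contribute a factor $w$. By (3), every conditional law of $\psi$ on $B$ lies stochastically between these two measures.

The next lemma is a form of ratio mixing; compare [2].

**Lemma 7** *Let $m\le k\le m^2$, $B=B_k(x)$ and $B^+=B_{k+m}(x)\subseteq E(G_L)$. Let $A$ be a decreasing event determined by $B$, and put $\pi(A)=\psi^1_{B^+}(A)$. For every configuration $\xi$ outside $B^+$,*
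$$\pi(A)\le\psi(A\mid\xi)\le(1+e^{-\Omega(m)})\,\pi(A).$$

*Proof.* It suffices to prove the upper bound for $\psi^0_{B^+}(A)$. Let $\mathcal O$ be the event that an open circuit in $B^+\setminus B$ surrounds $B$. If $\mathcal O$ fails, a dual path crosses the annulus. One of $O(m^2)$ dual vertices midway across the annulus is then joined by a dual path to distance $\lfloor m/3\rfloor$. By Lemma 6 this has probability $e^{-\Omega(m)}$, whatever the configuration on $B$. Thus
$$\psi^0_{B^+}(A)\le(1+e^{-\Omega(m)})\,\psi^0_{B^+}(A\cap\mathcal O).$$

Condition on the outermost such circuit and on the edges outside it. The cluster $C$ containing the circuit has at least $m$ vertices. So $w(|C|)$ is constant up to a factor $1+e^{-\Omega(m)}$, and exactly constant if $u=1$. If we omit $w(|C|)$ from the weights, the law inside the circuit becomes $\psi^1_{B^+}$ conditioned on all edges on and outside the circuit being open. By the FKG inequality, this law gives $A$ probability at most $\pi(A)$. □

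Note that $\pi$ is invariant under the symmetries of $\mathbb Z^2$ and does not depend on $L$.

**Lemma 8** *For each vertex $v$ of $G_L$, let $f_v(\omega)\in[0,1]$ be increasing and determined by $B_m(v)$. Let $\bar f_v$ be its mean under $\psi^1_{B_{2m}(v)}$. If $|\beta_v|\le\beta$ for all $v$, then*
$$\ln\mathbb E\exp\Big(\sum_v\beta_v(f_v-\bar f_v)\Big)=O(\beta^2m^2L^2+\beta mL).$$

*Proof.* Vertices within distance $3m$ of the boundary change the exponent by $O(\beta mL)$. Split the other vertices into $P=25m^2$ classes according to their coordinates modulo $5m$.

Apply Lemma 7 to the events $\{f_v\le z\}$. It shows that the mean of $f_v$, given the other variables in its class, is $\bar f_v\pm e^{-\Omega(m)}$. We can therefore apply Hoeffding's lemma to the variables of a class one at a time. Hölder's inequality over the classes bounds the logarithm by $P\beta^2L^2/8+\beta L^2e^{-\Omega(m)}$. The last term is $O(\beta mL)$ because $L\le m^K$. Jensen's inequality gives the bound from below. □

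Call a cluster, and each of its vertices, *large* if the cluster has at least $m$ vertices, and *small* otherwise. Put $\rho=\lfloor\sqrt m/2\rfloor$. Call a dual vertex *marked* if a dual path joins it to distance $\rho$.

**Lemma 9** *Every lattice path between two distinct large clusters crosses a dual edge whose ends are marked.*

*Proof.* The outer boundary of one of the two clusters is a closed dual path separating them. It surrounds at least $m$ vertices, so its diameter is at least $\sqrt m$. All its vertices are therefore marked. □

## 4 Reduction from Layout Cost to Grid Potts

Let $\mathcal A$ be an $N\times N$ layout. Let $R\ge m^{12}$ be a power of $m$, and put
$$L=NR,\qquad r=m^2,\qquad d=R/m,\qquad\varepsilon=\ln(1+m^4/R).$$
We continue to assume $L\le m^K$. Identify the cells with the $R\times R$ blocks of $G_L$, so that their sides run along the dual lattice. Let $A_v$ be the list of the cell containing $v$.

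Starting from the base system, multiply $\mu_{v,c}$ by the rational number $e^\varepsilon$ whenever $c\in A_v$. Call the resulting partition function $Z(\mathcal A)$. Let $N_j(\mathcal A)$ be the number of cells whose list has size $j$.

**Lemma 10** *There are $\theta_1,\theta_2\in[0,1]$ and $\tau=\Theta(1)$, which may depend on $m$ but not on the layout, such that*
$$\ln\frac{Z(\mathcal A)}{Z_0}=\varepsilon R^2\big(\theta_1N_1(\mathcal A)+\theta_2N_2(\mathcal A)\big)-\tau R\,\mathrm{cost}(\mathcal A)+O(N^2R/m).$$

We prove this in Sections 4.1–4.3. A *square* will mean an $r\times r$ square whose corners are dual vertices. It is *crossed* if a dual path within it joins two opposite sides. Let $A$ be the event that such a path joins the left and right sides of a given square, and define $\tau$ by
$$\pi(A)=e^{-\tau r}.$$
Each edge is closed with conditional probability at least $1/\lambda$, so $\tau\le\ln\lambda$. Lemmas 6 and 7 give $\pi(A)\le(r+1)e^{-\eta r}$, so $\tau\ge\eta/2$.

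### 4.1 The contribution of the bulk

We have
$$Z(\mathcal A)/Z_0=\mathbb E\exp\big(\varepsilon\,|\{v:\sigma(v)\in A_v\}|\big).$$
Let $D$ be the number of large vertices $v$ with $\sigma(v)\notin A_v$. Put $f_v=1$ if $v$ is large, and $f_v=|A_v|/w(|C|)$ if $v$ lies in a small cluster $C$. These functions satisfy the conditions of Lemma 8, and $\bar f_v$ depends only on $|A_v|$. Write $\bar f_v=\theta_{|A_v|}$, and set $Y=\varepsilon\sum_v(f_v-\bar f_v)$.

Given $\omega$, a small cluster $C$ adds to the exponent an independent variable in $[0,\varepsilon|C|]$ with mean $\varepsilon\sum_{v\in C}f_v$. Replace these variables by their means. By Jensen's inequality and Hoeffding's lemma, this changes the logarithm of the expectation by at most $\varepsilon^2mL^2\le m^9N^2$. So Lemma 10 will follow from
$$\ln\mathbb E\,e^{Y-\varepsilon D}=-\tau R\,\mathrm{cost}(\mathcal A)+O(N^2R/m).\tag{4}$$
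To control $Y$, apply Lemma 8 with $\beta=m\varepsilon$. This gives
$$\tfrac1m\ln\mathbb E\,e^{\pm mY}=O(m^{11}N^2)=O(N^2R/m).\tag{5}$$

### 4.2 The upper bound

We define three kinds of rectangle, each of breadth $R-4d$.

- For each wall, take the rectangle that is centred on the wall and extends a distance $d$ into each of its two cells. Its *direction* is perpendicular to the wall.
- For each row of cells in a room, take that row with a margin of $2d$ removed on all sides. Its direction is horizontal.
- For each edge $ij$ of $H$, take its corridor together with the cells of the same column in the rooms of $i$ and $j$. Remove a margin of $2d$ on all sides. Its direction is vertical.

The rectangle of $ij$ passes right across every row rectangle of $i$ and $j$. Apart from these crossings, any two rectangles are at distance at least $d$.

In each rectangle place
$$J=\lfloor(R-4d)/(r+3m)\rfloor$$
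parallel *strips* of width $r$, with corners at dual vertices and with gaps of $3m$ between them. Each strip runs from end to end of its rectangle, in the direction of the rectangle.

Call a strip *clear* if it contains no crossed square and fewer than $d$ of the vertices counted by $D$. We claim that a clear strip has an open path from end to end whose colour belongs to the list of every cell that the strip meets.

Indeed, if there is no open path from end to end, then by planar duality a dual path joins the two long sides of the strip. Follow this dual path until it ends or its extent along the strip reaches $r$. In either case we obtain a crossed square, which is impossible. So the open path exists. It is monochromatic, and it has at least $d\ge m$ vertices in each cell that the strip meets. If its colour were missing from the list of one of these cells, $D$ would count at least $d$ vertices of the strip. This proves the claim.

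In particular, no strip of a wall is clear. Now colour $H$ as follows. If the room of $i$ has a clear horizontal strip in one of its row rectangles, choose one, and give $i$ the colour of an open path along it. Otherwise call $i$ *broken*, and give it any colour from its list.

Suppose that $ij$ is bichromatic and neither end is broken. Then no strip of $ij$ is clear, because its open path would meet the chosen paths in both rooms.

Collect the strips of all walls, of all rows of broken vertices, and of all bichromatic edges with no broken end. These strips are pairwise at distance at least $3m$, and none is clear. The room of $i$ has at least $\deg(i)$ rows, so we have collected at least $k_0=J\,\mathrm{cost}(\mathcal A)$ strips.

Let $S$ be the largest size of a family of crossed squares that lie in strips and are pairwise at distance at least $3m$. We have shown that
$$S+D/d\ge k_0.\tag{6}$$

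There are at most $L^2$ positions for a square. By Lemma 7, each square in such a family is crossed with probability at most $3e^{-\tau r}$, given the configuration on the others. Hence
$$\Pr(S\ge k)\le e^{-\kappa k},\qquad\text{where }\kappa=\tau r-\ln(3L^2)>0 .$$
Also $\varepsilon d\ge m^3/2\ge\kappa$. So (6) gives
$$\mathbb E\,e^{-\varepsilon D}\le\sum_{k=0}^{k_0}\Pr(S\ge k)\,e^{-\kappa(k_0-k)}\le(k_0+1)e^{-\kappa k_0}.$$
Here $\kappa J=\tau R-O(R/m)$. Finally, Hölder's inequality and $D\ge0$ give
$$\mathbb E\,e^{Y-\varepsilon D}\le\big(\mathbb E\,e^{mY}\big)^{1/m}\big(\mathbb E\,e^{-\varepsilon D}\big)^{1-1/m}.$$
With (5) and $\mathrm{cost}(\mathcal A)\le2N^2$, this proves the upper bound in (4).

### 4.3 The lower bound

Colour the cells from their lists so that exactly $\mathrm{cost}(\mathcal A)$ sides are bichromatic. These sides stay away from the boundary of the grid, since all border cells have colour 1.

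By averaging, there are points $x$ and $y$ on the left and right sides of a square such that the event that a dual path in the square joins them has $\pi$-value at least $e^{-\tau r}/(r+1)^2$. Its reflection in the right side is the event that $y$ is joined to $x+(2r,0)$ in the next square.

Use translates of these two events alternately, rotated if necessary. Then $R/r$ events force a dual path that joins the two ends of a given cell side and stays within distance $r$ of that side. Let $\mathcal E$ be the intersection of these events over all bichromatic sides. Lemma 7 and the FKG inequality give
$$\ln\Pr(\mathcal E)\ge-\tau R\,\mathrm{cost}(\mathcal A)-O(N^2R/m).\tag{7}$$

The *core* of a cell consists of its vertices at distance at least $2r$ from its sides. On $\mathcal E$, no open path joins the cores of differently coloured cells. To see this, take a path in $G_L$ between two such cores, and let $c$ be the colour of the first cell. The path crosses the sides separating $c$ from other colours an odd number of times in total. Each of these sides forms a closed curve with its dual path, and this curve lies in a rectangle that meets no core. So the path crosses the side and its dual path equally often modulo 2. It therefore crosses some dual path, and is not open.

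The event $\mathcal E$ is determined by edges within distance $r$ of cell sides. By Lemma 6, with conditional probability at least $1-L^2e^{-\eta\rho}\ge\frac12$, no dual vertex within distance 1 of a core is marked. In that case, by Lemma 9, the large vertices of each core lie in a single cluster. There are at most $N^2$ such clusters, and none meets cores of two different colours. With probability at least $q^{-N^2}$, each receives the colour of its cells.

Let $\mathcal G$ be the event that all of this happens. Then (7) also holds for $\mathcal G$. On $\mathcal G$, only vertices outside the cores contribute to $D$, so
$$\varepsilon D=O(\varepsilon N^2Rr)=O(m^6N^2).$$
Hölder's inequality gives
$$\Pr(\mathcal G)\le\big(\mathbb E[\mathbf 1_{\mathcal G}e^Y]\big)^{m/(m+1)}\big(\mathbb E\,e^{-mY}\big)^{1/(m+1)}.$$
With (5), this proves the lower bound in (4). The proof of Lemma 10 is complete. □

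### 4.4 Proof of Theorems 1 and 2

For Theorem 1, take $u=1$. Then $q_u=q$, so (2) holds. We may assume $b>0$. Choose positive integers $j,k$ with
$$a<\frac{k}{j+k}<\min\{1,2-b\}.$$
After multiplying both by a large integer, we have
$$k\ge12,\qquad k-4\ge a(j+k+1),\qquad 2j+k-1\ge b(j+k+1).\tag{8}$$

Let $\mathcal B$ be an $n\times n$ instance of Layout Cost, where $n$ may be assumed large. Put $m=2n^3$, $R=m^k$, $T=m^j$ and $N=Tn$. Then $L\le m^{j+k+1}$, which is polynomial in $n$. By (8),
$$\varepsilon\le L^{-a}\qquad\text{and}\qquad L^b\le N^2R/m.$$
So every $N\times N$ layout gives a valid instance of Grid Potts. An oracle with approximation factor $\exp(L^b)$ adds nothing to the order of the error in Lemma 10.

We call the oracle on four $N\times N$ layouts.

- $\mathcal A$ is a $T\times T$ array of copies of $\mathcal B$. Its cost is $T^2\,\mathrm{cost}(\mathcal B)$.
- $\mathcal A_0$ has the list $\{1\}$ in every cell. Its cost is 0.
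- $\mathcal A_1$ is obtained from $\mathcal A_0$ by giving the list $\{2\}$ to $I=\Theta(N^2)$ pairwise non-adjacent interior cells. Its cost is $4I$.
- $\mathcal A_2$ gives the same cells the list $\{2,3\}$. They are the rooms of isolated vertices, so the cost is again $4I$.

By Lemma 10, comparing $\mathcal A_1$ with $\mathcal A_0$ determines $\tau R$ to within $O(R/m)$. Comparing $\mathcal A_2$ with $\mathcal A_1$ determines $\varepsilon R^2(\theta_2-\theta_1)$ to the same accuracy. Now
$$\ln\frac{Z(\mathcal A)}{Z(\mathcal A_0)}=\varepsilon R^2(\theta_2-\theta_1)N_2(\mathcal A)-\tau R\,\mathrm{cost}(\mathcal A)+O(N^2R/m).$$
Since $\tau=\Theta(1)$, we obtain $\mathrm{cost}(\mathcal A)$ to within $O(N^2/m)$. This gives $\mathrm{cost}(\mathcal B)$ to within $O(n^2/m)=O(1/n)$, and rounding gives it exactly. NP-hardness follows from Lemma 5.

For Theorem 2, condition (1) and continuity provide a rational $u\in(e^{-s},1)$ that satisfies (2). Run the same reduction with any $a\in(0,1)$ such that $b<2-a$. The fields have strength at most $\ln(1/u)+L^{-a}$, which is less than $s$ for large $n$.

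In both cases, a randomised approximation oracle for Grid Potts lets us decide every problem in NP with bounded error. Since #SAT has an FPRAS relative to an NP oracle [24], it is AP-reducible to Grid Potts, as in [10, Theorem 1]. The reverse reduction follows from [14, Theorem 2]. □

## 5 Approximation schemes

### 5.1 Proof of Theorem 3(i)

We use Alexander's finite-volume decay theorem [3], whose hypothesis is supplied by [5]. Let $\gamma<\sqrt q$, let $\Lambda$ be a rectangle of vertices, and take the wired random-cluster measure on the edges of $\mathbb Z^2$ that meet $\Lambda$. Then the probability that two vertices are joined by an open path within $\Lambda$ decays exponentially in their distance, uniformly in $\Lambda$. In particular, the cluster within $\Lambda$ of any vertex has expected size at most a constant $C_0$. By monotonicity, the same constant works for all smaller $\gamma$.

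First suppose that there are no fields. Take two colourings outside a rectangle $\Lambda$ that differ only at a vertex $z$ adjacent to $z'\in\Lambda$. Each gives a random-cluster measure in which only clusters contained in $\Lambda$ have weight $q$, and differently coloured outside vertices may not be connected. The odds of each edge are at most its odds under the wired measure.

By Holley's inequality, we can reveal both configurations together with a wired configuration, one edge at a time, so that the wired one contains the other two. Explore the wired cluster $C$ of $z'$ within $\Lambda$, revealing all edges incident to it. At the end, all edges from $C$ to $\Lambda\setminus C$ are closed in all three configurations. The two conditional laws of the colours on $\Lambda\setminus C$ are then equal. This gives a coupling with at most $C_0$ disagreements in expectation.

Choose an integer $\ell\ge8(C_0+2)$ and put $s=\ell^{-4}$. Consider the Markov chain that picks a uniformly random $\ell\times\ell$ block meeting the grid and resamples the colours in its intersection with the grid, as in [11]. Fields of strength $s$ change the conditional law on a block by at most $s\ell^2$ in total variation. So, with fields, there is a coupling with at most $C_0+2s\ell^4=C_0+2$ expected disagreements.

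Each vertex lies in $\ell^2$ blocks and is adjacent to at most $4\ell$ others. Since $4\ell(C_0+2)\le\ell^2/2$, path coupling gives mixing time $O(L^2\log L)$. This bound is uniform over edge weights in $[1,\lambda]$.

Put $\lambda_i=\lambda^{i/L^2}$ for $0\le i\le L^2$. The partition function at $\lambda_0=1$ is a product over vertices. The ratio of the partition functions at $\lambda_{i+1}$ and $\lambda_i$ is the mean, at $\lambda_i$, of $\lambda^{\mathrm{mono}(\sigma)/L^2}\in[1,\lambda^2]$. Estimating these means by sampling gives an FPRAS. □

### 5.2 Proof of Theorem 3(ii)

Take $u=1$. The argument of Section 5.1 also applies to a grid surrounded by vertices of one fixed colour. That system is the Potts model on the planar dual of $G_L$, with the colour of the outer face fixed. Planar duality replaces $\gamma$ by $q/\gamma<\sqrt q$, exchanges open and closed edges, and multiplies the partition function by an explicit factor. We therefore have an FPRAS for $Z_0$ and a polynomial-time approximate sampler for $\psi$; compare [7, 23].

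We may assume that $a\le3/2$ and that $L$ is large. Put $\varepsilon=L^{-a}$, and let $m$ be the largest even integer not exceeding $L^{a-1}$. Then $\varepsilon mL\le1$. Rescale the weights at each vertex so that the numbers $h_{v,c}=\ln\mu_{v,c}$ sum to zero over $c$. Then $|h_{v,c}|\le\varepsilon$, and $Z/Z_0=\mathbb E\,\Phi$, where
$$\Phi(\omega)=\prod_C\frac1q\sum_c\exp\Big(\sum_{v\in C}h_{v,c}\Big).$$
It suffices to show that $\mathbb E\,\Phi^2=O((\mathbb E\,\Phi)^2)$. The average of $O(\delta^{-2})$ samples of $\Phi$ then has relative error $\delta$ with high constant probability.

Let $X_c=\sum_{v\text{ large}}h_{v,c}$, and let $U$ be the number of large vertices outside a largest cluster. By Hoeffding's lemma, the small clusters contribute $O(\varepsilon^2mL^2)=O(1)$ to $\ln\Phi$. Hence
$$\ln\Phi=\max_cX_c+O(1+\varepsilon U).\tag{9}$$
By Lemma 8 there are numbers $x_c$ such that $\mathbb E\,e^{t(X_c-x_c)}=O(1)$ for every fixed real $t$.

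Let $M$ be the number of marked dual vertices at distance at least $m$ from the boundary. Discard the rows and columns of $G_L$ that pass at distance $\frac12$ from one of these, and those within $2m$ of a parallel boundary side. By Lemma 9, all large vertices whose row and column both survive lie in one cluster. So $U=O(L(M+m))$, and $\varepsilon U=O(1+M/m)$.

Split the dual vertices into $9\rho^2\le3m$ classes according to their coordinates modulo $3\rho$. Hölder's inequality and Lemma 6 give, for every fixed $t>0$,
$$\mathbb E\,e^{tM/m}\le\big(1+e^{3t-\eta\rho}\big)^{L^2}=O(1).$$
Put $x=\max_cx_c$. By (9) and Cauchy–Schwarz, $\mathbb E\,\Phi^2=O(e^{2x})$. By (9) and Jensen's inequality, $\mathbb E\,\Phi=\Omega(e^x)$. This completes the proof of Theorem 3. □
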